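\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\ui}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cnt}{\mathfrak{n}}

\title{Exact outlier counts, and the failure of essential spectral equivalence at critical orders, for $\tau$ preconditioned Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Toeplitz matrices $T_n(f)$ whose even symbol has finitely many zeros of arbitrary real positive orders and is comparable to the corresponding product of powers. The preconditioner is the $\tau$ matrix that samples $f$, regularized at nodes which almost hit a zero. We determine the order of magnitude of every eigenvalue of the preconditioned matrix. For a single zero of order $\theta$ at the origin the answer is as follows. If $\theta\notin\{3,7,11,\dots\}$, exactly $2\lfloor(\theta+1)/4\rfloor$ eigenvalues are unbounded, and they grow in pairs like $n^{\theta-3},n^{\theta-7},\dots$. If $\theta\in\{3,7,11,\dots\}$, arbitrarily many eigenvalues grow like $\log^2n$, and no sequence in the $\tau$ algebra is essentially spectrally equivalent to $\{T_n(f)\}_n$. This answers the question on the number of outliers in a 2014 preprint of Noutsos, Serra-Capizzano and Vassalos, and corrects its main theorem at these orders. When $f(t)/|t|^\theta$ is continuous and positive, we also compute the leading constants of the outliers and prove a counting law on the scale $\log n$. It shows that the cluster at one is proper only if $\theta$ is an even integer.
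\end{abstract}

\section{Introduction}

The aim of this paper is to describe the whole spectrum of a sine transform preconditioned Toeplitz matrix whose symbol has zeros of real order. For an even integrable function $f\ge0$, let $T_n(f)$ be the $n\times n$ matrix with entries
\[
(T_n(f))_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)e^{-\ui(j-k)t}\,dt .
\]
Let $\tau_n(f)$ be the matrix which is diagonalized by the sine transform and has uniform samples of $f$ as eigenvalues. The convergence of the preconditioned conjugate gradient method is governed by the interval containing the bulk of the spectrum of $\tau_n^{-1}(f)T_n(f)$, and by the number and the size of the outliers.

For zeros of even order, preconditioners from matrix algebras are known to leave a bounded number of outliers \cite{DB,PS,CYN}. Real orders were considered by Noutsos, Serra-Capizzano and Vassalos \cite{NSV}. (Throughout, we refer to their 2014 preprint.) For a single zero of order $\theta$ at the origin, their Theorem 4.1 states spectral equivalence when $\theta\le2$, and essential spectral equivalence for every $\theta>2$. They point out that their bound on the number of outliers is not optimal, and ask for a precise one. Huang, Lin, Ng and Sun \cite{HLNS} report that the journal version of \cite{NSV} leaves the lower bound on the spectrum open. They prove two-sided bounds for a related $\tau$ preconditioner and orders in $(1,2)$, also in the multilevel case; see \cite{HLSKS} for further developments.

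A continuous analogue is the comparison of the restricted and the spectral fractional Laplacian. There the sign of the difference of the two forms alternates with the order, and the form domains coincide exactly below the power $3/2$, which corresponds to $\theta=3$ \cite{MN,MN2}. Logarithmically many outliers are known to occur in the circulant preconditioning of symbols with jumps \cite{YC}.

Our contribution is a complete answer at and beyond the threshold $\theta=3$.
\begin{itemize}
\item For symbols comparable to a finite product of powers, we find the order of every eigenvalue, and hence the exact number of outliers. No other matrix in the $\tau$ algebra does better, up to a constant factor (Theorem \ref{th:main}).
\item For these symbols, essential spectral equivalence holds if and only if no zero at $0$ or $\pi$ has order in $\{3,7,11,\dots\}$ and no zero in $(0,\pi)$ has odd integer order. In particular, the second part of \cite[Theorem 4.1]{NSV} is false for $f(t)=|t|^3$.
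\item For $f(t)=|t|^\theta h(t)$ with $h$ continuous and positive, we obtain the leading constants of the outliers and the density of the eigenvalues away from one (Theorem \ref{th:sharp}).
\end{itemize}

In \S\ref{sec:prel} we fix the hypotheses and the notation. The tools are developed in \S\ref{sec:tools}, and the two theorems are stated and proved in \S\ref{sec:main}. In \S\ref{sec:num} we compare them with the experiments of \cite{NSV}, and \S\ref{sec:final} contains final remarks.

\section{Preliminaries}\label{sec:prel}

Put $N=n+1$, $L=\log N$, $t_k=k\pi/N$, and $S_n=\sqrt{2/N}\,(\sin jt_k)_{j,k=1}^n$. The $\tau$ algebra consists of the matrices $S_nDS_n$ with $D$ real and diagonal, and $\tau_n(f)=S_n\,\mathrm{diag}(f(t_k))\,S_n$. We always take $n$ sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$, on $t$, or on running indices. The symbol $\sim$ means that the ratio tends to one.

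We assume that $f$ is even and measurable, and that
\begin{equation}\label{hyp}
f(t)\asymp\prod_{i=1}^q|t-\phi_i|^{\theta_i},\qquad t\in[0,\pi],
\end{equation}
with distinct $\phi_i\in[0,\pi]$ and real $\theta_i>0$. The preconditioner is any matrix
\begin{equation}\label{prec}
P_n=S_n\,\mathrm{diag}(d_k)\,S_n,\qquad d_k\asymp\omega(t_k),\qquad
\omega(t)=\prod_{i=1}^q\Big(|t-\phi_i|+\frac1N\Big)^{\theta_i}.
\end{equation}
If all the zeros lie in $\{0,\pi\}$, one can take $P_n=\tau_n(f)$. In general, one can take $\tau_n(f)$ and replace $f(t_k)$ by $\omega(t_k)$ at the nodes, at most $q$ in number, whose distance from a zero is less than $1/N$.

\begin{definition}[\cite{NSV}]
Two sequences of positive definite matrices $\{Q_n\}_n$ and $\{A_n\}_n$ are essentially spectrally equivalent if, for some $0<c\le C$, all eigenvalues of $Q_n^{-1}A_n$ are at least $c$ and only a bounded number of them exceed $C$. They are spectrally equivalent if none exceeds $C$.
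\end{definition}

\begin{definition}\label{def:crit}
Let $\nu_i=2$ if $\phi_i\in\{0,\pi\}$ and $\nu_i=1$ otherwise. Set
\[
\gamma_{ij}=\theta_i+1-2\nu_ij,\qquad m_i=\#\{j\ge1:\gamma_{ij}>0\},\qquad m=\sum_im_i .
\]
Let $\gamma_1\ge\dots\ge\gamma_m$ be the positive $\gamma_{ij}$, $j\ge1$, listed with multiplicity. The zero $\phi_i$ is \emph{critical} if $\gamma_{ij}=0$ for some $j\ge1$.
\end{definition}

Thus the critical orders are $3,7,11,\dots$ at the endpoints and $1,3,5,\dots$ in the interior. The number $\eta_i=(\theta_i+1)/2-\nu_im_i$ lies in $(0,\nu_i]$, and it equals $\nu_i$ exactly for critical zeros.

We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros. The Frobenius (Hilbert--Schmidt) norm is $\|X\|_F$, and $\bu\otimes\bv$ is the operator $z\mapsto\langle z,\bv\rangle\bu$. We use freely the standard inequalities \cite{Bha}
\begin{equation}\label{weyl}
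s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y),\qquad s_j(X)\le\|X\|_F/\sqrt j .
\end{equation}
The $M\times M$ upper triangular matrix of ones, $\Delta_M$, has the well-known singular values
\begin{equation}\label{tri}
s_j(\Delta_M)=\Big(2\sin\frac{(2j-1)\pi}{4M+2}\Big)^{-1}\asymp\frac Mj,\qquad 1\le j\le M .
\end{equation}

\section{Tools}\label{sec:tools}

We first write the preconditioned matrix as a Gram matrix with an explicit kernel. Then we prove a sampling inequality, split off the part of the kernel that creates the outliers, and analyze a model symbol.

\subsection{A factorization in the sine basis}

Trigonometric transforms turn Toeplitz matrices into Cauchy-like matrices \cite{GKO}. We need an integral form of this fact. Put
\[
x=x(t)=2-2\cos t,\qquad x_k=x(t_k),\qquad \rho_k=\frac{2\sin t_k}{\sqrt{\pi N}} .
\]
For $\epsilon=\pm1$ let $I_\epsilon=\{1\le k\le n:(-1)^k=\epsilon\}$ and $w(t)=1-\epsilon\cos Nt$. Let $W:\ell^2(I_\epsilon)\to L^2(0,\pi)$ have kernel
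\[
W(t,k)=\frac{\rho_k\sqrt{w(t)}}{x-x_k}.
\]
The dependence on $\epsilon$ is usually suppressed.

\begin{lemma}\label{lem:fact}
Let $g\ge0$ be even and integrable, and let $d_k>0$. The eigenvalues of $(S_n\mathrm{diag}(d_k)S_n)^{-1}T_n(g)$ are those of the two matrices $G^*G$, $\epsilon=\pm1$, where
\[
G(t,k)=\sqrt{g(t)}\,W(t,k)\,d_k^{-1/2}.
\]
Moreover, $W$ is an isometry and $W(t,k)^2\lesssim N(1+N|t-t_k|)^{-2}$.
\end{lemma}

\begin{proof}
With $Z(t)=\sum_{j=1}^nz_je^{\ui jt}$ we have $z^*T_n(g)z=\frac1{2\pi}\int_{-\pi}^\pi g|Z|^2$. If $z$ is the $k$th column of $S_n$, multiplication by $2\cos t-2\cos t_k$ makes the sum telescope, and
\[
Z(t)=\sqrt{\frac2N}\;\frac{\sin t_k\,(1-(-1)^ke^{\ui Nt})}{x_k-x}.
\]
The product $(1-(-1)^ke^{\ui Nt})(1-(-1)^le^{-\ui Nt})$ is odd in $t$ if $k-l$ is odd, and equals $2w$ if $k,l\in I_\epsilon$. So the $(k,l)$ entry of $S_nT_n(g)S_n$ is zero in the first case, and equals $\int_0^\pi gW(t,k)W(t,l)\,dt$ in the second. This proves the first claim, and $g=1$ gives $W^*W=I$. The bound on the kernel follows from $w=2\sin^2(N(t-t_k)/2)$, from $\sin t_k\le2\sin\frac{t+t_k}2$, and from
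\begin{equation}\label{xdiff}
|x-x_k|=4\sin\frac{t+t_k}2\,\Big|\sin\frac{t-t_k}2\Big| .
\end{equation}
\end{proof}

\subsection{A weighted sampling inequality}

Part (i) below is a Marcinkiewicz inequality of the type proved for doubling weights by Mastroianni and Totik \cite{MT}. We include a direct proof.

\begin{lemma}\label{lem:samp}
Under (\ref{hyp}) and (\ref{prec}), there is a constant $C$ such that:

{\rm(i)} $P_n\le C\,T_n(f)$;

{\rm(ii)} every $Q$ in the $\tau$ algebra with $0\le Q\le T_n(f)$ satisfies $Q\le CP_n$.
\end{lemma}

\begin{proof}
Extend $\omega$ to an even $2\pi$-periodic function, and measure distances modulo $2\pi$. For $\varphi\in C_c^\infty(\mathbb R)$ put $\Lambda(t)=\sum_j\varphi(j/N)e^{\ui jt}$. By the triangle inequality and by Poisson summation, respectively,
\begin{equation}\label{temp}
\omega(t)\le\omega(t')(1+N|t-t'|)^{\theta_1+\dots+\theta_q},\qquad
|\Lambda(t)|\le C_KN(1+N|t|)^{-K}\quad\text{for all }K .
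\end{equation}

(i) Take $\varphi=1$ on $[0,1]$. For $z\in\mathbb R^n$ we have $Z=\frac1{2\pi}Z*\Lambda$. The Cauchy--Schwarz inequality and (\ref{temp}) give
\[
\omega(t)|Z(t)|^2\lesssim\int_{-\pi}^\pi\omega(t')|Z(t')|^2\frac{N\,dt'}{(1+N|t-t'|)^2}.
\]
Let $\mathcal I=\int_{-\pi}^\pi\omega|Z|^2$. Since $(S_nz)_k=\sqrt{2/N}\,\mathrm{Im}\,Z(t_k)$, summation over the nodes yields $z^TP_nz\lesssim\mathcal I$. The same inequality gives $\sup\omega|Z|^2\lesssim N\mathcal I$. Hence, for a small fixed $\delta>0$, the points within $\delta/N$ of some $\pm\phi_i$ contribute at most $\mathcal I/2$ to $\mathcal I$. At all other points $\omega\lesssim f$. Therefore $\mathcal I\lesssim z^TT_n(f)z$.

(ii) Take $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/8,7/8]$. Let $z_j=\varphi(j/N)\sin jt_k$. Then $|Z(t)|\le|\Lambda(t-t_k)|+|\Lambda(t+t_k)|$. By (\ref{temp}) and $f\lesssim\omega$, we get $z^TT_n(f)z\lesssim Nd_k$. On the other hand $\sum_j\varphi(j/N)\sin^2jt_k\ge N/2-N/4$, so $(S_nz)_k^2\ge N/8$. The $k$th diagonal entry of $S_nQS_n$ is therefore at most $8z^TQz/N\lesssim d_k$.
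\end{proof}

\subsection{Splitting off the outliers}\label{sec:split}

Assume (\ref{hyp}) and (\ref{prec}), and let $G$ be the operator of Lemma \ref{lem:fact} with $g=f$. Following the idea of \cite{NSV}, we lower the orders of the zeros by a trigonometric polynomial. However, we do so in the factor $G$, and we remove the square of a polynomial from $f$. Put
\[
\hat x_i=x(\phi_i),\qquad p(x)=\prod_i(x-\hat x_i)^{m_i},\qquad
\alpha(t)=\frac{\sqrt{f(t)}}{p(x)},\qquad\beta_k=\frac{p(x_k)}{\sqrt{d_k}} .
\]
Then $G=F+E$, where
\[
F(t,k)=\alpha\sqrt w\,\frac{\rho_k}{\sqrt{d_k}}\,\frac{p(x)-p(x_k)}{x-x_k},\qquad
E(t,k)=\alpha(t)W(t,k)\beta_k .
\]
Partition $[0,\pi]$ into intervals $\Omega_i$ by assigning each point to a nearest zero. We have $|x-\hat x_i|\asymp|t-\phi_i|^{\nu_i}$. Hence, for $t,t_k\in\Omega_i$ and $D_k=|t_k-\phi_i|+1/N$,
\begin{equation}\label{sizes}
|\alpha(t)|\asymp|t-\phi_i|^{\eta_i-1/2},\qquad|\beta_k|\lesssim D_k^{1/2-\eta_i},\qquad\rho_k\lesssim N^{-1/2}D_k^{\nu_i-1}.
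\end{equation}
The last two estimates are two-sided when $1/N\le|t_k-\phi_i|\le\delta$, for a small fixed $\delta$. In particular $\alpha\in L^2$, and
\begin{equation}\label{sum}
\sum_k\rho_k^2\beta_k^2\lesssim1\ \text{ if no zero is critical},\qquad\sum_k\rho_k^2\beta_k^2\lesssim L\ \text{ in general}.
\end{equation}

The polynomials $p_{ij}(y)=p(y)(y-\hat x_i)^{j-1-m_i}$, $1\le j\le m_i$, form a basis of the polynomials of degree less than $m$, by partial fractions. The coefficient matrix of $(p(x)-p(y))/(x-y)$ in the monomial basis is anti-triangular with ones on the anti-diagonal, so it is invertible. Hence $(p(x)-p(y))/(x-y)=\sum r_{ij}(x)p_{ij}(y)$ for a second basis $\{r_{ij}\}$, and
\begin{equation}\label{Fdec}
F=\sum_{i,j}N^{\gamma_{ij}/2}\,\psi_{ij}\otimes\chi_{ij},\qquad
\psi_{ij}=\alpha\sqrt w\,r_{ij}(x),\qquad
\chi_{ij}(k)=\frac{\rho_k\,p_{ij}(x_k)}{N^{\gamma_{ij}/2}\sqrt{d_k}} .
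\end{equation}

\begin{lemma}\label{lem:F}
The Gram matrices of $\{\psi_{ij}\}$ and of $\{\chi_{ij}\}$, and their inverses, are bounded uniformly in $n$. Consequently $F$ has rank $m$, and $s_j(F)^2\asymp N^{\gamma_j}$ for $1\le j\le m$.
\end{lemma}

\begin{proof}
By the Riemann--Lebesgue lemma, the Gram matrix of $\{\psi_{ij}\}$ converges to that of $\{\alpha r_{ij}(x)\}$, which is positive definite.

For $t_k\in\Omega_i$ we have $|p_{ij}(x_k)|\lesssim D_k^{\nu_i(j-1)}$ and $d_k\asymp D_k^{\theta_i}$, so
\begin{equation}\label{chi}
\chi_{ij}(k)^2\lesssim(1+N|t_k-\phi_i|)^{-1-\gamma_{ij}} .
\end{equation}
Outside $\Omega_i$ we have $|p_{ij}|\lesssim|p|$. By (\ref{sum}), that part of $\chi_{ij}$ has norm $O(N^{-\gamma_{ij}/2}\sqrt L)=o(1)$. Thus the vectors $\chi_{ij}$ are bounded.

For each $i$, select $m_i$ consecutive indices of $I_\epsilon$ whose nodes lie on one side of $\phi_i$ and satisfy $1\le N|t_k-\phi_i|\le C$. At these indices
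\[
\chi_{ij}(k)=\chi_{i1}(k)\,y_k^{\,j-1},\qquad y_k=N^{\nu_i}(x_k-\hat x_i),\qquad|\chi_{i1}(k)|\asymp1 .
\]
By (\ref{xdiff}), the numbers $y_k$ are bounded and uniformly separated. So the selected $m$ rows of the matrix with columns $\chi_{ij}$ form, up to $o(1)$, a block diagonal matrix of uniformly invertible scaled Vandermonde blocks. This bounds the Gram matrix from below. The last claim follows from (\ref{Fdec}).
\end{proof}

To treat $E$, we use the dyadic shells
\[
\Omega_{ia}=\{t\in\Omega_i:\ \pi2^{-a-1}<|t-\phi_i|\le\pi2^{-a}\},\qquad a\ge0 .
\]
Call a node \emph{regular} if its distance from every zero is at least $1/N$. Regular nodes occur only in shells of index at most $\log_2(\pi N)$. Let $\bu_{ia}$ be the restriction of $\alpha\sqrt w/(x-\hat x_i)$ to $\Omega_{ia}$, and let $\bv_{ib}$ be the restriction of $(\rho_k\beta_k)_k$ to the regular nodes in $\Omega_{ib}$. Define
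\begin{equation}\label{Vdef}
V=\sum_{\phi_i\ \mathrm{critical}}\ \sum_{b\ge a+2}\bu_{ia}\otimes\bv_{ib} .
\end{equation}

\begin{lemma}\label{lem:E}
If no zero is critical, then $\|E\|\lesssim1$. Otherwise $E=V+E'+E''$ with $\|E'\|\lesssim1$ and $\|E''\|_F\lesssim\sqrt L$. In this case there is $c>0$ such that
\[
s_j(E)\lesssim1+L/j\quad(j\ge1),\qquad s_j(E)\gtrsim L/j\quad(1\le j\le cL).
\]
\end{lemma}

\begin{proof}
There are at most $q$ nodes that are not regular, and each is close to an interior zero $\phi_i$, for which $\eta_i\le1$. By (\ref{sizes}) and Lemma \ref{lem:fact}, the squared norm of the corresponding column of $E$ is
\[
\lesssim1+\int_0^{\pi N}r^{2\eta_i-1}(1+r)^{-2}\,dr .
\]
This is $O(1)$ if $\phi_i$ is not critical and $O(L)$ otherwise. So these columns can be put into $E'$ or $E''$.

Split the rest of $E$ into blocks, with rows in $\Omega_{ia}$ and regular nodes in $\Omega_{i'b}$. Since $W$ is an isometry, the norm of a block is at most the product of the suprema of $|\alpha|$ and $|\beta_k|$ on its two shells. This is $O(1)$ if $a$ and $b$ are bounded, and also if $i=i'$ and $|a-b|\le1$.

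For $i\ne i'$, we have $|x-x_k|\gtrsim1$ on all but a bounded number of blocks with bounded $a,b$. The blocks with $|x-x_k|\gtrsim1$ have total Frobenius norm $\lesssim\|\alpha\|_{L^2}(\sum\rho_k^2\beta_k^2)^{1/2}$. By (\ref{sum}), they too can be put into $E'$ or $E''$.

Now let $i=i'$ and $|a-b|\ge2$. One of the points $t,t_k$ is at most half as far from $\phi_i$ as the other, so (\ref{xdiff}) gives $|x-x_k|\gtrsim2^{-\nu_i\min(a,b)}$. By (\ref{sizes}),
\[
\|\alpha\sqrt w\|_{L^2(\Omega_{ia})}\lesssim2^{-a\eta_i},\qquad\|\bv_{ib}\|\lesssim2^{-b(\nu_i-\eta_i)} .
\]
The Frobenius norm of the block is therefore
\[
\lesssim2^{-\eta_i(a-b)}\quad\text{if }a\ge b+2,\qquad\qquad\lesssim2^{-(\nu_i-\eta_i)(b-a)}\quad\text{if }b\ge a+2 .
\]
Both bounds decay geometrically, except for the second one at a critical zero. In that case we use
\[
\frac1{x-x_k}=\frac1{x-\hat x_i}+\frac{x_k-\hat x_i}{x-\hat x_i}\cdot\frac1{x-x_k}.
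\]
The first term produces $\bu_{ia}\otimes\bv_{ib}$, and the second has Frobenius norm $\lesssim2^{-\nu_i(b-a)}$. A block operator whose blocks have norms $O(2^{-\delta|a-b|})$, $\delta>0$, is bounded, as one sees by summing over its block diagonals. This proves the decomposition and the first claim.

The operator $V$ is an orthogonal sum of at most $q$ terms. The $i$th term has the same nonzero singular values as the matrix
\begin{equation}\label{Vmat}
\big(\|\bu_{ia}\|\,\|\bv_{ib}\|\,\mathbf 1_{b\ge a+2}\big)_{0\le a,b\le\log_2(\pi N)} .
\end{equation}
All the norms here are $O(1)$. For a large fixed $a_1$, they are $\asymp1$ when the index lies between $a_1$ and $\log_2N-a_1$. Indeed, such a shell contains many periods of $w$, and (\ref{sizes}) is two-sided on it. Comparison with (\ref{tri}) gives $s_j(V)\lesssim L/j$ for all $j$, and $s_j(V)\gtrsim L/j$ for $j$ up to a fixed multiple of $L$. Finally, by (\ref{weyl}),
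\[
s_{2j}(V)-C-C\sqrt{L/j}\ \le\ s_j(E)\ \le\ s_{\lceil j/2\rceil}(V)+C+C\sqrt{L/j},
\]
which gives the stated bounds if $c$ is small enough.
\end{proof}

\subsection{A model symbol}\label{sec:model}

Let $g=x^\vartheta=|2\sin(t/2)|^{2\vartheta}$ with $-1/2<\vartheta\le3/2$, and put $\sigma=\sin\pi\vartheta$. Let $G_g$ be the operator of Lemma \ref{lem:fact} with $d_k=g(t_k)$. Define $H:\ell^2(I_\epsilon)\to L^2(0,\infty)$ by
\[
H(u,k)=\rho_k\Big(\frac y{x_k}\Big)^{\vartheta/2}\frac{\sqrt{1-\epsilon e^{-Nu}}}{y+x_k},\qquad y=4\sinh^2(u/2).
\]

\begin{lemma}\label{lem:contour}
$G_g^*G_g=I-\sigma H^*H$.
\end{lemma}

\begin{proof}
For $k,l\in I_\epsilon$, the function
\[
\Gamma(t)=\frac{(2\sin(t/2))^{2\vartheta}\,(1-\epsilon e^{\ui Nt})}{(x(t)-x_k)(x(t)-x_l)}
\]
is holomorphic in the half-strip $0<\mathrm{Re}\,t<\pi$, $\mathrm{Im}\,t>0$. It is $O(|t|^{2\vartheta})$ at the origin and $O(e^{(\vartheta-2)\mathrm{Im}\,t})$ at infinity. On $(0,\pi)$ its real part is $gw/((x-x_k)(x-x_l))$. It has no pole there if $k\ne l$. If $k=l$, it has a simple pole at $t_k$ with residue $-\ui Ng(t_k)/(4\sin^2t_k)$, and a small semicircle above $t_k$, traversed from left to right, contributes $-g(t_k)/\rho_k^2$ in the limit.

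On the side $t=\pi+\ui u$ the function $\Gamma$ is real, so this side contributes nothing to the real part of the contour integral. On the side $t=\ui u$ we have $x=-y$ and $(2\sin(t/2))^{2\vartheta}=e^{\ui\pi\vartheta}y^\vartheta$. Taking real parts in Cauchy's theorem, we obtain
\[
\int_0^\pi\frac{gw\,dt}{(x-x_k)(x-x_l)}=\delta_{kl}\frac{g(t_k)}{\rho_k^2}-\sigma\int_0^\infty\frac{y^\vartheta(1-\epsilon e^{-Nu})}{(y+x_k)(y+x_l)}\,du .
\]
It remains to multiply by $\rho_k\rho_l(x_kx_l)^{-\vartheta/2}$.
\end{proof}

In logarithmic variables, $H$ is close to a truncated convolution. This device is classical for finite sections of the Hilbert matrix \cite{Wid}. Here it must also cover the case $\vartheta=3/2$, in which the convolution kernel does not decay. For $\mu>0$ let $\cnt(\mu;X)=\#\{j:s_j(X)>\mu\}$ and
\[
\Phi(\mu)=\frac1{2\pi}\,\mathrm{meas}\{\xi\in\mathbb R:\ \cosh\pi\xi+\sigma<\mu^{-2}\}.
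\]

\begin{lemma}\label{lem:count}
For $0<\mu'<\mu<\mu''$ there is $C$, independent of $n$, such that
\[
L\,\Phi(\mu'')-C\le\cnt(\mu;H)\le L\,\Phi(\mu')+C .
\]
\end{lemma}

\begin{proof}
Call a sequence of operators \emph{negligible} if it is the sum of a sequence of bounded rank and a sequence of bounded Frobenius norm. By (\ref{weyl}), a negligible perturbation changes $\cnt$ by $O(1)$, at the price of an arbitrarily small fixed change of the threshold.

Identify $z\in\ell^2(I_\epsilon)$ isometrically with the function in $L^2(dt/t)$ that equals $z_k\sqrt{Nt/2\pi}$ on the cell $[t_k,t_k+2\pi/N)$. Multiply functions of $u$ by $\sqrt u$ to pass to $L^2(du/u)$. Extended by zero on the orthogonal complement, $H$ becomes the operator with kernel
\[
A(u)B(t)\,\kappa\Big(\frac12\log\frac y{x_k}\Big),\qquad
\kappa(r)=\frac{\sqrt2}\pi\,\frac{e^{(\vartheta-1/2)r}}{2\cosh r}.
\]
Here $k$ is the index of the cell containing $t$, and $A,B$ are the bounded nonnegative functions given by
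\[
A(u)^2=\frac{(1-\epsilon e^{-Nu})\,u}{2\sinh(u/2)},\qquad B(t)^2=\frac{t\cos^2(t_k/2)}{2\sin(t_k/2)} .
\]
Let $\kappa_\infty=\sqrt2/\pi$ if $\vartheta=3/2$, and $\kappa_\infty=0$ otherwise. Put $\kappa_0=\kappa-\kappa_\infty\mathbf 1_{r>0}$. Then $|\kappa_0(r)|+|\kappa'(r)|\lesssim e^{-c|r|}$ for some $c>0$.

Fix a large $R$, and let $J$ be the union of the cells with $R/N\le t_k\le1/R$. The logarithmic length of the interval $J$ is $\ell=L+O(1)$. The part of the kernel outside $J\times J$ is negligible, with bounds depending on $R$, for the following reasons.
\begin{itemize}
\item The part with $t$ to the left of $J$ involves a bounded number of cells, so it has bounded rank.
\item In the remaining part with $u$ to the left of $J$, and in the part with $u\in J$ and $t$ to the right of $J$, the variables $u<t$ are separated by an endpoint of $J$. The kernel is $O((u/t)^c)$ there, so its Frobenius norm is bounded.
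\item For $u$ to the right of $J$, the kernel is the rank one kernel $\kappa_\infty A(u)B(t)$ plus $O(A(u)t^c)$, and $\int_{1/R}^\infty A^2\,du/u\lesssim1$.
\end{itemize}
On $J$ we have $A,B=1+O(1/R)$. Removing these two factors multiplies each singular value by $1+O(1/R)$, which is harmless if $R$ is large in terms of $\mu',\mu,\mu''$. Next, on $J\times J$,
\[
\tfrac12\log(y/x_k)=\log(u/t)+O(\varepsilon(u)+\varepsilon(t)),\qquad\varepsilon(t)=t+\frac1{Nt},\qquad\int_J\varepsilon^2\,\frac{dt}t\lesssim1 .
\]
Since $\kappa'$ decays exponentially, replacing the argument of $\kappa$ by $\log(u/t)$ is a negligible change. We are left with the kernel $\kappa(r-r')$ on $L^2(0,\ell)$.

Replace $\kappa_0$ by its $\ell$-periodization. The error is $O(e^{-c(\ell-|r-r'|)})$, which has bounded Frobenius norm. Also replace $\mathbf 1_{r>r'}$ by the periodic kernel $\mathbf 1_{r>r'}-(r-r')/\ell$, which is a change of rank two. The result is a periodic convolution. Its eigenvalue at the frequency $\xi\in(2\pi/\ell)\mathbb Z\setminus\{0\}$ is
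\[
\int_{\mathbb R}\kappa_0(r)e^{-\ui\xi r}dr+\frac{\kappa_\infty}{\ui\xi}
=\lim_{\delta\downarrow0}\int_{\mathbb R}\kappa(r)e^{-(\delta+\ui\xi)r}dr
=\frac1{\sqrt2\,\cos\frac\pi2(\vartheta-\frac12-\ui\xi)} .
\]
We used $\int_{\mathbb R}e^{zr}(2\cosh r)^{-1}dr=\pi/(2\cos(\pi z/2))$ for $|\mathrm{Re}\,z|<1$. The squared modulus of this eigenvalue is $(\cosh\pi\xi+\sigma)^{-1}$. Hence the periodic convolution has $\ell\,\Phi(\mu)+O(1)$ singular values above any fixed $\mu>0$, and the lemma follows.
\end{proof}

\section{The spectrum of $\{P_n^{-1}T_n(f)\}_n$}\label{sec:main}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P_n^{-1}T_n(f)$. Our main result gives the order of each of them.

\begin{theorem}\label{th:main}
Assume (\ref{hyp}) and (\ref{prec}), and let $m$ and $\gamma_j$ be as in Definition \ref{def:crit}. The following estimates hold for all large $n$, with constants independent of $n$ and $j$.
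\begin{enumerate}
\item For $1\le j\le m$, we have $\lambda_{2j-1}\asymp\lambda_{2j}\asymp n^{\gamma_j}$.
\item If no zero is critical, then $\lambda_{2m+j}\asymp1$ for $1\le j\le n-2m$.
\item If some zero is critical, then $\lambda_{2m+j}\asymp1+(\log n/j)^2$ for $1\le j\le n-2m$.
\item For every positive definite $Q_n$ in the $\tau$ algebra, with a constant independent of $Q_n$,
\[
\frac{\lambda_j(Q_n^{-1}T_n(f))}{\lambda_n(Q_n^{-1}T_n(f))}\gtrsim\lambda_j,\qquad1\le j\le n .
\]
\end{enumerate}
In particular, if no zero is critical, then $\{P_n\}_n$ and $\{T_n(f)\}_n$ are essentially spectrally equivalent with exactly $2m$ unbounded eigenvalues, and this number cannot be reduced within the algebra. If some zero is critical, no sequence in the $\tau$ algebra is essentially spectrally equivalent to $\{T_n(f)\}_n$.
\end{theorem}

\begin{proof}
We treat in turn the lower bound, the orders of the eigenvalues, and the optimality.

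{\bf Step a)} Lemma \ref{lem:samp}(i) gives $\lambda_n\gtrsim1$. So $G^*G\gtrsim I$ for both values of $\epsilon$.

{\bf Step b)} Fix $\epsilon$. By Lemma \ref{lem:E}, $\|E\|\lesssim L$. By Lemma \ref{lem:F},
\begin{equation}\label{top}
s_j(G)=s_j(F)+O(L)\asymp N^{\gamma_j/2},\qquad1\le j\le m .
\end{equation}
Since $F$ has rank $m$, inequality (\ref{weyl}) gives
\[
s_{2m+j}(E)\le s_{m+j}(G)\le s_j(E).
\]
We combine this with Lemma \ref{lem:E} and Step a). For $1\le j\le|I_\epsilon|-m$ we obtain $s_{m+j}(G)\asymp1$ if no zero is critical, and $s_{m+j}(G)\asymp1+L/j$ otherwise. In the latter case the lower bound comes from $E$ when $j$ is at most a small multiple of $L$, and from Step a) for larger $j$. By Lemma \ref{lem:fact}, the $\lambda_j$ are obtained by merging the two lists of squared singular values. This proves parts 1--3.

{\bf Step c)} Let $\mu=\lambda_n(Q_n^{-1}T_n(f))$. Then $\mu Q_n\le T_n(f)$, so $\mu Q_n\le CP_n$ by Lemma \ref{lem:samp}(ii). The min-max principle gives $\lambda_j(Q_n^{-1}T_n(f))\ge\mu\lambda_j/C$, which is part 4. If some zero is critical, part 3 shows that $\lambda_j\to\infty$ for every fixed $j$. The final assertions follow.
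\end{proof}

For a single zero at the origin, which is the setting of \cite{NSV}, we have
\[
m=\lceil(\theta-3)/4\rceil,\qquad\gamma_j=\theta+1-4j .
\]
At noncritical orders this means $m=\lfloor(\theta+1)/4\rfloor$. Under a continuity assumption, the orders of magnitude can be replaced by asymptotic formulas. For $1\le j\le m$ define the positive Hankel determinants
\[
\mathcal M_j=\det\Big(\int_0^\pi\frac{f(t)\,dt}{(2-2\cos t)^{a+b}}\Big)_{a,b=1}^j,\qquad
\mathcal Z_j^\epsilon=\det\Big(\sum_{k\ge1,\ (-1)^k=\epsilon}k^{2a+2b-2-\theta}\Big)_{a,b=1}^j ,
\]
and put $\mathcal M_0=\mathcal Z_0^\epsilon=1$. For $\lambda>1$, let $\mathcal N_n(\lambda)$ be the number of eigenvalues larger than $\lambda$. For $0<\lambda<1$, let it be the number of eigenvalues smaller than $\lambda$.

\begin{theorem}\label{th:sharp}
Let $f(t)=|t|^\theta h(t)$, where $\theta>0$ and $h$ is even, continuous and positive on $[-\pi,\pi]$. Let $P_n=\tau_n(f)$ and $\sigma=\sin(\pi\theta/2)$. As $n\to\infty$, the following hold.
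\begin{enumerate}
\item For $1\le j\le m$, the eigenvalues $\lambda_{2j-1}$ and $\lambda_{2j}$ are asymptotic, respectively, to the larger and the smaller of the two numbers
\[
\frac4{\pi^2h(0)}\,\frac{\mathcal M_j}{\mathcal M_{j-1}}\,\frac{\mathcal Z_j^\epsilon}{\mathcal Z_{j-1}^\epsilon}\Big(\frac n\pi\Big)^{\theta+1-4j},\qquad\epsilon=\pm1 .
\]
\item If $\theta=4m+3$, then for every fixed $j\ge1$,
\[
\lambda_{2m+2j-1}\sim\lambda_{2m+2j}\sim\frac{8\log^2n}{\pi^4(2j-1)^2}.
\]
\item For every fixed $\lambda>0$ with $\lambda\ne1$,
\[
\frac{\mathcal N_n(\lambda)}{\log n}\ \longrightarrow\ \Psi(\lambda):=\frac2{\pi^2}\,\mathrm{arccosh}\,\max\Big\{1,\frac{\lambda\sigma}{1-\lambda}\Big\}.
\]
Moreover, $\mathcal N_n(\lambda)=O(1)$ if $\lambda\sigma/(1-\lambda)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove one part in each step, and drop the index $i$. Now $p(x)=x^m$, $p_j(y)=y^{j-1}$, $r_j(x)=x^{m-j}$, and $\psi_j=\sqrt{fw}\,x^{-j}$.

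{\bf Step a)} The Gram determinant of $\psi_1,\dots,\psi_j$ tends to $\mathcal M_j$. For fixed $k$,
\[
\chi_j(k)\to\frac{2\,\pi^{-\gamma_j/2}}{\pi\sqrt{h(0)}}\,k^{-(\gamma_j+1)/2}.
\]
By (\ref{chi}) and dominated convergence, the Gram determinant of $\chi_1,\dots,\chi_j$ tends to $(4/(\pi^2h(0)))^j\,\pi^{-(\gamma_1+\dots+\gamma_j)}\mathcal Z_j^\epsilon$.

The product $s_1(F)\cdots s_j(F)$ is the norm of the $j$th exterior power of $F$. Expand this power by (\ref{Fdec}). Since $\gamma_1>\gamma_2>\cdots$, the term $(\psi_1\wedge\dots\wedge\psi_j)\otimes(\chi_1\wedge\dots\wedge\chi_j)$ carries a higher power of $N$ than every other term. Hence
\[
\big(s_1(F)\cdots s_j(F)\big)^2\sim\Big(\frac4{\pi^2h(0)}\Big)^j\mathcal M_j\,\mathcal Z_j^\epsilon\,\Big(\frac N\pi\Big)^{\gamma_1+\dots+\gamma_j}.
\]
Part 1 follows by taking consecutive quotients and using (\ref{top}).

{\bf Step b)} Let $\theta=4m+3$. As $t$ and $t_k$ tend to zero,
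\[
\frac{\alpha(t)^2}{x^2}\sim\frac{h(0)}t,\qquad\rho_k^2\beta_k^2\sim\frac4{\pi^2h(0)\,k}.
\]
Also, the integral of $t^{-1}\cos Nt$ over the $a$th shell is $O(2^a/N)$. Therefore, when both $a$ and $\log_2N-a$ tend to infinity,
\[
\|\bu_a\|^2\to h(0)\log2,\qquad\|\bv_a\|^2\to\frac{2\log2}{\pi^2h(0)} .
\]
The entries of (\ref{Vmat}) are bounded. So, after deleting two zero rows and two zero columns, this matrix differs from $(\sqrt2\log2/\pi)\Delta_M$, with $M=\log_2N+O(1)$, by $o(L)$ in the Frobenius norm. By (\ref{tri}), for fixed $j$,
\begin{equation}\label{Vasy}
s_j(V)\sim\frac{2\sqrt2\,L}{\pi^2(2j-1)} .
\end{equation}

It remains to show that $F$ and $V$ hardly interact. The norms of $\psi_j$ on the shells are $O(2^{-a\eta})$. By (\ref{chi}), those of $\chi_j$ are $O((2^b/N)^{\gamma_j/2})$. Both families of norms have bounded sums. Any sum of distinct $\bu_a$ occurring in (\ref{Vdef}), or of distinct $\bv_b$, has norm $O(\sqrt L)$. Thus
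\[
\|V^*\psi_j\|+\|V\chi_j\|\lesssim\sqrt L,\qquad1\le j\le m .
\]
Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $F$ and $F^*$. By Lemma \ref{lem:F}, $\|\Pi V\|+\|V\Pi'\|\lesssim\sqrt L$. Hence $\widetilde V=(I-\Pi)V(I-\Pi')$ satisfies $\|V-\widetilde V\|\lesssim\sqrt L$, and Lemma \ref{lem:E} gives $\|G-F-\widetilde V\|\lesssim\sqrt L$.

The nonzero singular values of the orthogonal sum $F+\widetilde V$ are those of $F$ together with those of $\widetilde V$. The $m$ values coming from $F$ are much larger than $L$. So $s_{m+j}(G)=s_j(V)+O(\sqrt L)$ for both parities, and (\ref{Vasy}) proves part 2.

{\bf Step c)} Let $\vartheta=\theta/2-2m\in(-1/2,3/2]$, so that $\sin\pi\vartheta=\sigma$. We first consider $\tau_n^{-1}(g)T_n(g)$ for the model symbol $g=x^\vartheta$. If $\sigma(1-\lambda)\le0$, then $\mathcal N_n(\lambda)=0$ by Lemma \ref{lem:contour}, and $\Psi$ vanishes near $\lambda$. Otherwise put $\mu^2=(1-\lambda)/\sigma$. By Lemma \ref{lem:contour}, $\mathcal N_n(\lambda)$ is the sum of $\cnt(\mu;H)$ over the two parities. Since $\mu^{-2}-\sigma=\lambda\sigma/(1-\lambda)$, we have $2\Phi(\mu)=\Psi(\lambda)$. In either case, Lemma \ref{lem:count} shows that for every small neighborhood $\mathcal U$ of $\lambda$,
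\begin{equation}\label{two}
L\inf_{\mathcal U}\Psi-C_{\mathcal U}\le\mathcal N_n(\lambda)\le L\sup_{\mathcal U}\Psi+C_{\mathcal U}.
\end{equation}

We now transfer (\ref{two}) to $f$. The function $\sqrt{f/(x^{2m}g)}$ is continuous and positive as a function of $x\in[0,4]$. Given $\delta>0$, the Weierstrass theorem provides a polynomial $\tilde p$, positive on $(0,4]$, such that $\tilde f=\tilde p(x)^2g$ satisfies
\[
(1+\delta)^{-1}f\le\tilde f\le(1+\delta)f .
\]
The maps $T_n(\cdot)$ and $\tau_n(\cdot)$ are monotone. So corresponding eigenvalues of $\tau_n^{-1}(f)T_n(f)$ and $\tau_n^{-1}(\tilde f)T_n(\tilde f)$ differ by a factor of at most $(1+\delta)^2$. The operator of Lemma \ref{lem:fact} for the pair $T_n(\tilde f)$, $\tau_n(\tilde f)$ differs from $G_g$ by the kernel
\[
\sqrt{gw}\;\frac{\rho_k}{\tilde p(x_k)\sqrt{g(t_k)}}\;\frac{\tilde p(x)-\tilde p(x_k)}{x-x_k},
\]
whose rank is at most $\deg\tilde p$. Hence the counting functions for $\tilde f$ and $g$ differ by at most $2\deg\tilde p$. Choosing $\delta$ small in terms of $\mathcal U$, we obtain (\ref{two}) for $f$. Part 3 follows, because $\Psi$ is continuous at $\lambda$, and vanishes near $\lambda$ when $\lambda\sigma/(1-\lambda)<1$.
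\end{proof}

We add three comments on the two theorems.

First, $\Psi(\lambda)>0$ exactly when $\lambda$ lies strictly between $1$ and $1/(1+\sigma)$, where $1/0=\infty$. Under the assumptions of Theorem \ref{th:sharp}, the spectrum therefore fills this interval, and only a bounded number of eigenvalues stay at a fixed distance from it. The cluster at one is proper, meaning that $O(1)$ eigenvalues lie outside each neighborhood of one, if and only if $\theta$ is an even integer.

Second, the argument for $\theta>2$ in \cite{NSV} passes through the matrix $\tau_n((2-2\cos t)^k)\,T_n(|t|^r)$. This matrix is in general not symmetric, so the multiple step theorem of that paper does not apply to it. Theorem \ref{th:main} shows that the conclusion is nevertheless true at all noncritical orders, and false at the critical ones.

Third, with interior zeros one may wish to use $\tau_n(f)$ without regularization, for those $n$ for which no node is a zero. Then $\tau_n(f)\le CP_n$ and $\mathrm{rank}(P_n-\tau_n(f))\le q$ for the choice of $P_n$ described after (\ref{prec}). So the criterion for essential spectral equivalence is unchanged, although up to $q$ further outliers may appear.

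\section{Comparison with numerical experiments}\label{sec:num}

We have not run new experiments. Instead we compare Theorem \ref{th:sharp} with the tables of \cite[\S5]{NSV}, which concern $f(t)=|t|^\theta$ and $n=256,512,\dots,4096$. Nothing in the proofs depends on this comparison.

For $\theta=7/2$ there are exactly two outliers, as observed in \cite{NSV}. Here $\mathcal M_1\approx5.74$ and $\mathcal Z_1^{-1}=(1-2^{-3/2})\zeta(3/2)\approx1.689$, the superscript being the parity $\epsilon=-1$. This gives the following values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$n$&256&512&1024&2048&4096\\\hline
leading term $3.93\,(n/\pi)^{1/2}$&35&50&71&100&142\\
$\lambda_1$ reported in \cite{NSV}&32.2&46.5&66.9&96.3&137.8\\\hline
\end{tabular}
\end{center}

For $\theta=9/2$ the leading term is about $4.06\,(n/\pi)^{3/2}$. For $n=256,\dots,2048$ it equals $3.0\cdot10^3$, $8.4\cdot10^3$, $2.4\cdot10^4$ and $6.8\cdot10^4$. The values $3.0\cdot10^3$, $8.5\cdot10^3$, $2.4\cdot10^4$ and $6.8\cdot10^4$ do appear in \cite{NSV}, but each in the row of $2n$. This suggests that the rows of that table are shifted by one.

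For $\theta=3$ the reported values of $\lambda_1$ are $6.4$, $7.4$, $8.5$, $9.8$ and $11.2$. Their square roots increase by about $0.19$, $0.20$, $0.22$ and $0.22$ at each doubling of $n$, while the slope of our leading term is $2\sqrt2\log2/\pi^2\approx0.199$. The leading term for the number of eigenvalues above $2$ is $0.267\log n$, which is only $2.2$ at $n=4096$. This is consistent with only two such eigenvalues being seen, although their number tends to infinity.

\section{Concluding remarks}\label{sec:final}

For symbols comparable to a product of powers, the outliers of the $\tau$ preconditioned matrix are governed by the exponents $\theta_i+1-2\nu_ij$. Each positive exponent produces two eigenvalues with that rate of growth. A vanishing exponent produces logarithmically many eigenvalues above any sufficiently large fixed level, and no choice within the $\tau$ algebra avoids this.

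The asymptotic constants and the counting law were proved only for a single zero at the origin. It is natural to expect that, with several zeros, the density on the scale $\log n$ is a sum of local contributions. The cosine and circulant algebras also have Cauchy-like representations, and the same splitting may identify their critical orders.

\end{document}
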